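# Blind Ptychography: Critical Overlap & Non-Affine Phase Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block phases of blind ptychography are analyzed for arbitrary scans, a nonvanishing object and a nonvanishing mask supported on a centrally symmetric convex aperture.

Every such aperture is shown to have a critical overlap ratio, given by a lattice covering constant. At or above this ratio, the block phases of every connected scan are affine. Below it, on all sufficiently fine pixel grids, some periodic scan whose shifts generate the pixel lattice has a continuum of false solutions with non-affine block phases. The critical ratio is at least $1-1/\sqrt5\approx55.3\%$, the value for the disc, and at most $2/3$, the value for the square. Thus for no such aperture does 50% overlap suffice for all scans.

At or above the critical ratio, if the scan has two transverse steps and the masked objects are known up to block phases, global uniqueness holds exactly when the shifts generate the pixel lattice.

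## 1. Introduction

In ptychography a localized illumination, the mask, is moved across an object and a diffraction pattern is recorded at each position. When the illuminated blocks overlap enough, the mask can be recovered along with the object [14]. In practice an overlap of about 60% is recommended [6], and irregular scans are preferred to the raster scan [11].

Fannjiang and Chen [8] divided the uniqueness question into two parts. The first is *local uniqueness*: each masked object is determined up to a constant, its block phase. They obtained it for random masks, with high probability, under a mask phase constraint (MPC) and support assumptions. The second part is to control the drift of the block phases across the scan.

For a square mask, they proved that the block phases are affine for the raster scan and for their mixing schemes. The latter have only the inherent ambiguities, and they include suitably perturbed raster scans with overlap just above 50%. Whether other schemes also have affine block phases is left open in [8, Section 9].

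The ambiguities of the raster scan are classified in [7], and the survey [9] again gives 50% as the threshold for perturbed raster scans. In one dimension, generic uniqueness for equally spaced scans is proved in [3, 4]. To our knowledge, no overlap condition was known that controls the drift for all two-dimensional scans. This paper finds the optimal one for centrally symmetric convex apertures.

### 1.1. Block phases and inherent ambiguities

An *aperture* is a compact convex set $K=-K\subset\mathbb R^2$ with nonempty interior. Let $\|\cdot\|$ be the norm with unit ball $K$. The mask support is $\mathcal M^0=(c+K)\cap\mathbb Z^2$, in one of two settings:

* $c=0$ and $K$ is arbitrary;
* $K=[-\frac m2,\frac m2]^2$ and $c=(\frac{m-1}2,\frac{m-1}2)$, which gives the square mask $\mathcal M^0=\{0,\dots,m-1\}^2$ of [8].

A scan is a finite or infinite set $\mathcal T\subset\mathbb Z^2$ containing $0$. Throughout, the mask $\mu$ has no zeros on $\mathcal M^0$ and the object $f$ has no zeros on $\mathcal M^0+\mathcal T$. A scan on the torus $\mathbb Z_n^2$ is identified with its periodic lift, and all hypotheses refer to the lift.

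As in [7] and [8, Sections 5–8], we start from the local uniqueness relation
$$\nu(x)\,g(x+t)=e^{i\theta_t}\mu(x)\,f(x+t),\qquad x\in\mathcal M^0,\ t\in\mathcal T,\tag{1}$$
with real block phases $\theta_t$. We call $(\nu,g,\theta)$ a *solution*. Every solution has the same diffraction patterns as $(\mu,f)$. The inherent ambiguities are the solutions
$$\nu(x)=\kappa e^{-ir\cdot x}\mu(x),\qquad g(x)=\kappa'e^{ir\cdot x}f(x),\qquad r\in\mathbb R^2,\ |\kappa\kappa'|=1.\tag{2}$$
Their block phases are affine:
$$\theta_t=\theta_0+r\cdot t\pmod{2\pi}.\tag{3}$$

The scan has *affine drift* if every solution satisfies (3) for some $r$. It is *complete* if every solution has the form (2). Completeness and local uniqueness together give global uniqueness from the diffraction data. Our counterexamples do not depend on local uniqueness.

### 1.2. Contributions

A *step set* of $\mathcal T$ is a finite set $D=-D\subset(\mathcal T-\mathcal T)\setminus\{0\}$ such that any two positions are joined by a chain in $\mathcal T$ with increments in $D$. We write $\langle\cdot\rangle$ for the generated additive group and put $\Lambda=\langle\mathcal T\rangle=\langle D\rangle$.

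The *overlap ratio* of a step $d$ is $1-\|d\|/2$. This is the usual linear overlap: $1-|d|/(2R)$ for a disc of radius $R$, and $1-\|d\|_\infty/m$ for the square. The scan *has overlap $\omega$* if it has a step set whose elements all have overlap ratio at least $\omega$.

Define
$$\rho(K)=\min\{\rho:\ \rho K+\langle a,2b\rangle=\mathbb R^2\text{ for all linearly independent }a,b\in K\},\qquad \omega_*(K)=1-\frac1{2\rho(K)}.\tag{4}$$

Our main result is that $\omega_*(K)$ is the critical overlap (Theorem 6.2). Every scan with overlap $\omega_*(K)$ has affine drift. If its steps also include a transverse pair (Section 5), it is complete exactly when $\Lambda=\mathbb Z^2$. For every smaller overlap and every sufficiently fine grid, there is a scan with $\Lambda=\mathbb Z^2$ that does not have affine drift. Its false solutions have the correct moduli and come arbitrarily close to $(\mu,f)$, so no MPC with positive tolerance removes them.

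We then show that
$$1-\frac1{\sqrt5}\le\omega_*(K)\le\frac23$$
for every aperture, with the disc and the square at the two ends (Theorem 6.1).

For the $m\times m$ square mask we obtain thresholds at the level of single pixels (Theorem 7.1). For an integer $2\le\tau\le m/2$, all scans with steps $\|d\|_\infty\le\tau$ have affine drift if and only if $m\ge3\tau-1$. In terms of the $s$-connectivity of [8], the threshold is $s=m^2/2$, to within $m$ for even $m$.

The positive result is a planar theorem of Fine–Wilf type [10], with multipliers and any number of periods. The closest results we know concern two periods on rectangles or convex domains [1, 12], and $k+1$ periods in $\mathbb Z^k$ on a body having the periods as edge vectors [15].

The numbers $3/2$ and $\sqrt5/2$ also occur as planar Steinitz constants [2]. Rearranging zero-sum families of steps gives another route to the sufficiency of $2/3$, and of $1-1/\sqrt5$ for the disc, for affine drift. It does not give necessity, because a phase relation can be forced by any combination of closed walks anywhere in the mask. We do not use those results.

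Sections 2 and 3 contain preliminaries. Section 4 constructs the non-affine ambiguity, and Section 5 shows that it reflects the only obstruction. Sections 6 and 7 compute the thresholds, and Section 8 concludes. Two longer proofs are in the appendices.

## 2. Phase drift equation

Put $w=\mu/\nu$. The following is the multiplicative form of [8, Lemma 5.1].

**Lemma 2.1.** *A nonvanishing $\nu$ and phases $\theta$ belong to a solution if and only if*
$$w(x+t-t')=e^{i(\theta_t-\theta_{t'})}w(x)\quad\text{whenever }t,t'\in\mathcal T\text{ and }x,\ x+t-t'\in\mathcal M^0.\tag{5}$$
*In that case $g(x+t)=e^{i\theta_t}w(x)f(x+t)$.*

*Proof.* Equation (1) prescribes this value of $g$. Condition (5) says that the prescriptions from any two blocks agree. ∎

The *mask graph* has vertex set $\mathcal M^0$ and joins $x$ to $y$ when $x-y\in\mathcal T-\mathcal T$. By (5), $|w|$ is constant on its components.

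**Lemma 2.2.** *A scan with affine drift is complete if and only if its mask graph is connected.*

*Proof.* By (3) and (5), $w(x)e^{-ir\cdot x}$ is constant on components. If there is only one component, Lemma 2.1 gives (2). Otherwise take $\theta=0$, $w=1$ on one component and $w=2$ elsewhere. ∎

Both mask settings have the following property.

$(*)$ *If $d=pe\in K$, with $e\in\mathbb Z^2\setminus\{0\}$ and $p$ a positive integer, then $\mathcal M^0$ contains a progression $x,x+e,\dots,x+(2p-1)e$.*

For $c=0$, take $x=-d$. For the square, start at a suitable corner and use $(2p-1)|e_i|\le m-1$.

Let $D\subset K$ be a step set and fix a solution. By $(*)$, each $d\in D$ is a difference of two mask pixels. Hence (5) defines a unimodular *multiplier* $\chi(d)$ with
$$\chi(d)=\frac{w(x+d)}{w(x)}=e^{i(\theta_t-\theta_{t'})}\tag{6}$$
for all $x,x+d\in\mathcal M^0$ and all $t,t'\in\mathcal T$ with $t-t'=d$.

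**Lemma 2.3.** *Suppose a nonvanishing function $\tilde w$ on a nonempty $\Lambda$-invariant set satisfies $\tilde w(x+d)=\chi(d)\tilde w(x)$ for all $x$ and all $d\in D$. Then (3) holds for some $r$, and $\tilde w(x)e^{-ir\cdot x}$ is $\Lambda$-periodic.*

*Proof.* If a sum of steps vanishes, the product of their multipliers is $1$. So $\chi$ extends to a character of $\Lambda$, which has the form $e^{ir\cdot d}$. Now apply (6) along a chain from $0$ to $t$. ∎

## 3. Lattice coverings

In the first three lemmas, $a,b\in K$ are linearly independent and $(\xi,\eta)$ denotes the point $\xi a+\eta b$. Thus $K$ contains all points with $|\xi|+|\eta|\le1$.

**Lemma 3.1.** *If $P$ lies in a closed parallelogram with sides $a,b$, then both endpoints of some side lie in $P+K$.*

*Proof.* Take the parallelogram to be $[0,1]^2$ and let $P=(s,t)$. By symmetry assume $t\le\min(s,1-s)$. Then $s+t\le1$ and $(1-s)+t\le1$, so the side $[0,a]$ works. ∎

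Define the *core* and the *central cell* by
$$K(a,b)=\{(\xi,\eta)\in K:\min(|\xi|,|\eta|)\le1\},\qquad Q(a,b)=[-\tfrac12,\tfrac12]^2\subset K(a,b).$$

**Lemma 3.2.**

(i) *If $x=(\xi,\eta)\in K$, $\xi\ne0$ and $|\eta|\le\min(1,|\xi|)$, then $x-\operatorname{sgn}(\xi)a\in K$. The same holds with the two coordinates exchanged.*

(ii) *Every point of the core is joined to $Q(a,b)$ by a walk in $K$ with steps $\pm a,\pm b$. Any two points of the core that are congruent modulo $\langle a,b\rangle$ are joined by such a walk.*

*Proof.* (i) If $|\xi|\le1$, the absolute values of the new coordinates add up to $1-|\xi|+|\eta|\le1$. If $|\xi|\ge1$, the new point is the convex combination $(1-|\xi|^{-1})x+|\xi|^{-1}\eta b$.

(ii) At a core point outside $Q(a,b)$, apply (i) to a coordinate of largest absolute value. The new point is in the core, and $|\xi|+|\eta|$ has strictly decreased. Since a coset of $\langle a,b\rangle$ has finitely many points in $K$, the process ends in $Q(a,b)$. Two distinct congruent points of $Q(a,b)$ either differ by one step or are opposite corners, and opposite corners are joined through a third corner. ∎

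**Lemma 3.3.** *Let a closed parallelogram with sides $a,2b$ contain $0$ and have no vertex in $K$. Then the coset of $\langle a,2b\rangle$ through its vertices is disjoint from $K$.*

*Proof.* Suppose not, and choose a point $x=(\xi,\eta)$ of the coset in $K$ with $|\xi|+|\eta|$ minimal.

If $|\xi|<1$ and $|\eta|<2$, then $x$ is a vertex, which is excluded. If $|\xi|<1$ and $|\eta|\ge2$, two applications of Lemma 3.2(i) reduce $|\eta|$ by $2$. If $|\xi|\ge1>|\eta|$, one application reduces $|\xi|$ by $1$. Both contradict minimality.

So $|\xi|,|\eta|\ge1$. After changing the signs of $a$ and $b$, we have $\xi,\eta\ge1$. If $\xi\ge\eta$, then
$$a+b=\xi^{-1}x+(1-\eta/\xi)b\in K,$$
since the coefficients are nonnegative with sum at most $1$. The case $\eta\ge\xi$ is symmetric. Therefore $K$ contains $[0,1]^2$ and $[-1,0]^2$.

Write the parallelogram as $[\xi_0,\xi_0+1]\times[\eta_0,\eta_0+2]$, with $\xi_0\in[-1,0]$ and $\eta_0\in[-2,0]$. If $\eta_0\ge-1$, the vertex $(\xi_0,\eta_0)$ is in $K$. Otherwise the opposite vertex is in $K$. This is a contradiction. ∎

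The last lemma is a standard fact about normed planes.

**Lemma 3.4.** *If $u,v$ are linearly independent and a translate of $K$ contains $0,u,v$, then $K+\langle u,v\rangle=\mathbb R^2$.*

*Proof.* Call the three points $v_0,v_1,v_2$, and let them lie in $z+K$. Lattice translates of their triangle and of its negative tile the plane. So it suffices to cover the triangle by the sets $v_i+K$.

The sides have norm at most $2$. Hence $v_i+K$ contains $v_i$, the point $z$ and the midpoints of the two sides at $v_i$. This covers the three corner triangles cut off by the midpoints. It also covers the three triangles spanned by $z$ and two midpoints, whose union contains the medial triangle. ∎

## 4. Motivating example: rotated raster scan

Call a pixel outside $\mathcal M^0+L$ a *pinhole* of the lattice $L$. Adding a shifted copy of $L$ to the scan may illuminate the pinholes, but an ambiguity remains.

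**Proposition 4.1.** *Let $A,B,C$ generate $\mathbb Z^2$. Suppose that $L=\langle A,B+C\rangle$ has finite index $J$ and has a pinhole. Then*
$$\mathcal T=L\cup(L+B)$$
*has the step set $\{\pm A,\pm B,\pm C\}$, and $\Lambda=\mathbb Z^2$. For every $\beta\in\mathbb R$ it has a solution with*
$$\theta=0\text{ on }L,\qquad\theta=\beta\text{ on }L+B,\qquad|\nu|=|\mu|,\qquad|g|=|f|.$$
*The phases of $\nu/\mu$ and $g/f$ are at most $J|\beta|$ in absolute value, and $g/f$ is $L$-periodic. The block phases are not affine unless $J\beta\in2\pi\mathbb Z$.*

*If moreover $A,B,C\in K$ and $\det(A,B)\det(A,C)>0$, then every pixel of $\mathbb Z^2$ lies in at least two blocks.*

*Proof.* The claims about the step set and $\Lambda$ are immediate. The group $\mathbb Z^2/L$ is generated by $B$, and it is nontrivial because there is a pinhole $z$. For $x\in\mathcal M^0$ define $j(x)$ by
$$x\equiv z+j(x)B\pmod L,\qquad1\le j(x)\le J-1.$$
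The value $0$ does not occur, because $z$ is a pinhole.

Let $\varepsilon=0$ on $L$ and $\varepsilon=1$ on $L+B$. If $x,y\in\mathcal M^0$ and $y-x=t-t'$, then
$$j(y)-j(x)-\varepsilon(t)+\varepsilon(t')$$
is divisible by $J$ and has absolute value at most $J-1$. So it vanishes. Therefore $w=e^{i\beta j}$ and $\theta=\beta\varepsilon$ satisfy (5), and Lemma 2.1 gives a solution with the stated properties.

If (3) holds, then $r\cdot L\subset2\pi\mathbb Z$ and $r\cdot B\equiv\beta\pmod{2\pi}$. Since $JB\in L$, this forces $J\beta\in2\pi\mathbb Z$.

Under the last hypothesis, the plane is tiled by parallelograms with vertices in $\mathcal T$ and sides $A,B$ or $A,C$. For a pixel $x$, apply Lemma 3.1 to $P=x-c$. ∎

The construction descends to the torus $\mathbb Z_n^2$ whenever $J$ divides $n$.

**Example 4.2.** Consider the square mask with $\tau\ge2$ and $2\tau\le m\le3\tau-2$. Let
$$A=(\tau-1,\tau),\qquad B=(-\tau,\tau),\qquad C=(-\tau,\tau-1),\qquad V=B+C.$$
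The vectors $A,B,C$ lie in $K$. They generate $\mathbb Z^2$, since $B-C=(0,1)$ and $\gcd(\tau-1,\tau)=1$. Both $\det(A,B)$ and $\det(A,C)$ are positive. The scan $L\cup(L+B)$ consists of the points
$$t_{kl}=\big(k(\tau-1)-l\tau,\ \ k\tau+\lceil l(\tau-\tfrac12)\rceil\big),\qquad k,l\in\mathbb Z.$$
This is a nearly square raster, rotated by about $45^\circ$ and rounded to the pixel grid.

It suffices to find a pinhole for $m=3\tau-2$, since the smaller masks are subsets of this one. Put $z=(m,\tau-1)$. The four points
$$z,\qquad z-A=(2\tau-1,-1),\qquad z+V=(\tau-2,m),\qquad z-A+V=(-1,2\tau-2)$$
lie outside $c+K$ and form a parallelogram centered at $c$. By Lemma 3.3 with $a=A$ and $b=V/2$, the pixel $z$ is a pinhole. So the scan does not have affine drift. For $m=3\tau-2$, its overlap $1-\tau/m$ tends to $2/3$ as $\tau\to\infty$.

For $m=3\tau-2$ the mask graph is even connected, so (1) determines the moduli of the mask and the object up to scale. To see this, note that an $(m+1)\times m$ rectangle contains a translate of $\{0,A,V\}$. By Lemma 3.4, every coset of $L$ meets $\{0,\dots,m\}\times\{0,\dots,m-1\}$. A coset of pinholes therefore contains some $(m,y)$ with $0\le y<m$. The points $(m,y)-A$ and $(m,y)+V$ must both lie outside $\mathcal M^0$, which forces $y=\tau-1$. Thus there is only one coset of pinholes, and $j$ takes all the values $1,\dots,J-1$. Pixels with equal or consecutive values of $j$ are adjacent in the mask graph.

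The smallest case, $\tau=2$, $m=4$, $J=11$, can be checked by hand. With the origin at the lower left,
$$j=\begin{bmatrix}9&5&1&8\\7&3&10&6\\5&1&8&4\\3&10&6&2\end{bmatrix}.$$
The shifts $A=(1,2)$, $B=(-2,2)$ and $C=(-2,1)$ change $j$ by $0$, $1$ and $-1$, respectively.

**Example 4.3.** For the square mask with $m\ge4$, let $q=\lceil m/2\rceil$ and
$$A=(0,1),\qquad B=(q,0),\qquad C=(q+1,0).$$
Since $2q+1>m$, the lattice $L$ has pinholes. The resulting scan illuminates every pixel and does not have affine drift.

## 5. Covering schemes

We now exclude the pinholes of Section 4.

**The Covering Property.** *A step set $D$ has the covering property if $D\subset K$ and*
$$\mathcal M^0+\langle A,B+C\rangle=\mathbb Z^2\tag{7}$$
*whenever $A,B,C\in D$ are pairwise distinct up to sign and $A,\ B+C$ are linearly independent.*

Pixels near the rim of the mask require steps in sufficiently different directions. Call linearly independent $a,b\in K$ *transverse* if, for every $x=\xi a+\eta b\in K$ with $|\xi|,|\eta|>1$, at least one of $x-\operatorname{sgn}(\xi)a$ and $x-\operatorname{sgn}(\eta)b$ lies in $K$.

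**Theorem 5.1.** *Suppose that $\mathcal T$ has a step set $D$ with the covering property.*

(i) *The scan has affine drift. Hence it is complete if and only if its mask graph is connected.*

(ii) *If $D$ contains a transverse pair, the solutions are exactly*
$$\nu(x)=e^{-ir\cdot x}p(x)^{-1}\mu(x),\qquad g(x)=e^{i\theta_0+ir\cdot x}p(x)f(x),\tag{8}$$
*where $r\in\mathbb R^2$, $\theta_0\in\mathbb R$ and $p$ is nonvanishing and $\Lambda$-periodic. In this case the scan is complete if and only if $\Lambda=\mathbb Z^2$.*

The proof is given in Appendix A. For the two standard apertures, transversality is easy to verify.

**Lemma 5.2.** *Linearly independent $a,b\in K$ are transverse in each of these cases:*

* *$K$ is an axis-parallel square and $a_1a_2\ge0\ge b_1b_2$;*
* *$K$ is a disc and the angle between $a$ and $b$ lies in $[60^\circ,120^\circ]$.*

*Proof.* Both conditions are unchanged when $a$ or $b$ is negated, so let $x=\xi a+\eta b\in K$ with $\xi,\eta>1$.

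For the square, $(a_1b_1)(a_2b_2)\le0$. By symmetry assume $a_1b_1\le0\le a_2b_2$. Subtracting either $a$ or $b$ does not increase $|x_2|$. One of the two vectors, say $a$, satisfies $a_1x_1\ge0$. Then $|x_1-a_1|\le\max(|x_1|,|a_1|)$, so $x-a\in K$.

For the disc, assume by symmetry that $\xi|a|\ge\eta|b|$. Then
$$x\cdot a\ge\xi|a|^2-\tfrac12\eta|a||b|>\tfrac12|a|^2,$$
so $|x-a|<|x|$. ∎

## 6. Critical overlap

We first bound the constant in (4). Each lattice has a least covering multiple of $K$, and $\rho(K)$ is the supremum of these multiples over $a,b$. It is unchanged when $K$ is rescaled.

**Theorem 6.1.** *Every aperture satisfies $\sqrt5/2\le\rho(K)\le3/2$, that is,*
$$1-1/\sqrt5\le\omega_*(K)\le2/3.$$
*The disc attains the lower bound and the square attains the upper bound.*

*Proof.* Each coset of $\langle a,2b\rangle$ contains a point $sa+2tb$ with $|s|,|t|\le\frac12$. Hence $\rho(K)\le3/2$.

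Next suppose that $a,b\in K$ are linearly independent and $\|b\pm a/2\|\ge\sigma>1$ for both signs. For $1\le\sigma'<\sigma$, apply Lemma 3.3 to the body $\sigma'K$ and the parallelogram with vertices $\pm b\pm a/2$. It shows that $\sigma'K+\langle a,2b\rangle\ne\mathbb R^2$. Therefore $\rho(K)\ge\sigma$.

By Lemma B.1 in Appendix B, every aperture contains such a pair with $\sigma=\sqrt5/2$. For $K=[-1,1]^2$, the pair $a=(1,1)$, $b=(-1,1)$ gives $\sigma=3/2$.

Finally let $K$ be the unit disc and let $a,b\in K$ be linearly independent. We may assume $a\cdot b\ge0$. Split $a=a_\parallel+a_\perp$ into components parallel and perpendicular to $b$, and put $z=b+a_\perp/2$. Then
$$|z|^2=|z-2b|^2=|b|^2+\tfrac14|a_\perp|^2\le\tfrac54,\qquad|z-a|^2=(|b|-|a_\parallel|)^2+\tfrac14|a_\perp|^2\le\tfrac54.$$
Lemma 3.4, applied to $\frac{\sqrt5}2K$, gives $\rho(K)\le\sqrt5/2$. ∎

In the next theorem the aperture is $NK$. Its shape is fixed and $N$ sets its size in pixels.

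**Theorem 6.2.** *Let $K$ be an aperture and $\mathcal M^0=NK\cap\mathbb Z^2$.*

(i) *For every $N>0$, a step set whose elements have overlap ratio at least $\omega_*(K)$ has the covering property. The scan then has affine drift. If the step set contains a transverse pair, the scan is complete if and only if $\Lambda=\mathbb Z^2$.*

(ii) *Let $\omega<\omega_*(K)$. For all sufficiently large $N$ there is a periodic scan with overlap $\omega$ and $\Lambda=\mathbb Z^2$ that illuminates every pixel at least twice and does not have affine drift. For every nonvanishing mask and object, it has the one-parameter family of solutions in Proposition 4.1. For the disc and the square, its steps can be chosen to include a transverse pair.*

*Proof.* Write $\rho=\rho(K)$. A step has overlap ratio at least $\omega$ exactly when it lies in $2(1-\omega)NK$.

(i) Here $D\subset\rho^{-1}NK\subset NK$. For $A,B,C\in D$, both $A$ and $(B+C)/2$ lie in $\rho^{-1}NK$. If they are linearly independent, (4) gives $NK+\langle A,B+C\rangle=\mathbb R^2$. Intersecting with $\mathbb Z^2$ yields (7), and Theorem 5.1 applies.

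(ii) Since $\omega_*(K)>1/2$, we may increase $\omega$ and assume $\omega\ge1/2$. Choose $\lambda$ with
$$\rho^{-1}<\lambda<2(1-\omega)\le1.$$
By (4), there are linearly independent $a,b\in\lambda K$ with $K+\langle a,2b\rangle\ne\mathbb R^2$. This set is closed, so it has positive distance from some small disc $\Delta$. The disc also avoids $K+\langle a',v'\rangle$ for all $(a',v')$ close enough to $(a,2b)$, because only a fixed finite set of integer combinations can bring $K$ near $\Delta$.

Choose integer vectors $A=Na+o(N)$ and $B=Nb+O(1)$ with coprime first coordinates, as follows. If $a_1=0$, take $A_1=1$. Otherwise use the prime number theorem to make $|A_1|$ prime, and adjust $B_1$ by at most one so that $A_1$ does not divide it. Put $C=B+(0,1)$. Then $A,B,C$ generate $\mathbb Z^2$.

For large $N$ these vectors lie in $2(1-\omega)NK\subset NK$, and $\det(A,B)\det(A,C)>0$. The disc $N\Delta$ contains a pixel, which is a pinhole of $\langle A,B+C\rangle$. Proposition 4.1 now provides the scan.

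For the unit disc we may take $a,b$ perpendicular and of length $\lambda$. For $[-1,1]^2$ we may take $a=\lambda(1,1)$ and $b=\lambda(-1,1)$. In both cases $\|b\pm a/2\|=\lambda\rho>1$, so Lemma 3.3 gives the required failure of covering. By Lemma 5.2, $A$ and $B$ are transverse for large $N$. ∎

## 7. Square mask

For the square mask, the admissible length of a step depends on its direction. Define the octagon
$$\mathcal O=\{d\in\mathbb R^2:\ \|d\|_\infty\le\tfrac12,\ \ \|d\|_1\le\tfrac23\}.$$
Following [8], a scan is *$s$-connected* if any two blocks are joined by a chain in which consecutive blocks share at least $s$ pixels.

**Theorem 7.1.** *For the $m\times m$ square mask, each of the following conditions gives a step set with the covering property, and hence the conclusions of Theorem 5.1.*

(a) *The scan has a step set in $m\mathcal O$.*

(b) *The scan has a step set in $[-\tau,\tau]^2$, where $\tau$ is a positive integer and $m\ge3\tau-1$.*

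(c) *The scan is $m^2/2$-connected.*

*Each condition is sharp. In each of the following classes there is a periodic scan with $\Lambda=\mathbb Z^2$ that illuminates every pixel and does not have affine drift.*

(a′) *Scans with steps in $mU$, for all large $m$, where $U\not\subset\mathcal O$ is any fixed convex body with the symmetries of the square.*

(b′) *Scans with steps in $[-\tau,\tau]^2$, whenever $4\le2\tau\le m\le3\tau-2$.*

(c′) *Scans that are $(m^2/2-m)$-connected, for even $m\ge4$.*

*Proof.* In cases (a) and (b) we have $D\subset K$. Let $A,B,C$ be as in (7). Then
$$\|A\|_1+\|B\|_1+\|C\|_1\le2m+1.$$
This is clear in case (a). In case (b), at most two of the three vectors are corners of $[-\tau,\tau]^2$, so the sum is at most $6\tau-1\le2m+1$.

Hence in one coordinate, say the first, $|A_1|+|B_1|+|C_1|\le m$. Choose $V=\pm(B+C)$ with $A_2V_2\ge0$. The set $\{0,A,V\}$ has width at most $m$ and height $\max(|A_2|,|V_2|)\le m$. Lemma 3.4 gives (7).

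In case (c), the steps satisfy $(m-|d_1|)(m-|d_2|)\ge m^2/2$, with both factors positive. So $\|d\|_\infty\le m/2$. The arithmetic–geometric mean inequality gives $\|d\|_1\le(2-\sqrt2)m<2m/3$. Thus (c) implies (a).

Claims (b′) and (c′) are Examples 4.2 and 4.3.

For (a′), take a point of $U\setminus\mathcal O$ and average it with its reflection in a suitable axis or diagonal. This shows that $U$ contains $(s,0)$ with $s>1/2$, or $(s,s)$ with $s>1/3$. In the first case, $mU$ contains the steps of Example 4.3 for large $m$. In the second case, it contains those of Example 4.2 with $\tau=\lceil(m+2)/3\rceil$. ∎

**Remark 7.2.** A raster scan with step $\tau\le m/2$ satisfies (a), and its two steps are transverse. Formula (8) then recovers the classification in [7, Theorem 4.3(I)].

## 8. Conclusion and discussion

For a nonvanishing object and a nonvanishing mask on a centrally symmetric convex aperture, we have determined how much overlap forces the block phases of every scan to be affine. The extremal scans are unions of two cosets of a lattice. Once pinholes are excluded for every triple of steps, relations among larger numbers of steps cause no further obstruction.

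At or above the critical overlap, completeness of a scan with a transverse pair reduces to the condition $\Lambda=\mathbb Z^2$. This holds exactly when the determinants $\det(d,d')$, for $d,d'\in D$, have greatest common divisor $1$. In that range the test replaces the mixing property of [8]. It needs no underlying grid, so it also applies to spiral and concentric scans rounded to pixels.

The threshold is a worst-case one. Particular scans are complete at lower overlap, as the perturbed raster scans of [7, 8] show. Those results depend on the alignment of the raster with the sides of the square. For a rotated raster, Example 4.2 pushes the required linear overlap up to $2/3$, where adjacent blocks share about $4/9$ of their area.

The interval from 55.3% to 66.7% contains the empirical recommendation of [6]. Our analysis is noiseless, and we do not claim that it explains that recommendation. Stability near the threshold and apertures without central symmetry remain open.

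## Appendix A. Proof of Theorem 5.1

Fix a solution, with multipliers $\chi$ as in (6). If $D$ is empty, then $\mathcal T=\{0\}$ and there is nothing to prove.

**Collinear steps.** Suppose $D\subset\mathbb Ze$ for an integer vector $e$, and let $pe$, with $p>0$, be a longest step. By $(*)$, there is an $x$ such that $w_j=w(x+je)$ is defined for $0\le j<2p$. Extend this sequence to $\mathbb Z$ by $w_{j+p}=\chi(pe)w_j$. This agrees with the given values by (6).

If $qe\in D$ with $0<q\le p$, then $w_{j+q}=\chi(qe)w_j$ for $0\le j<p$, and hence for all $j$. Lemma 2.3 gives (3).

From now on $D$ spans $\mathbb R^2$. We translate by $-c$, so that the pixel grid is $\Gamma=\mathbb Z^2-c$ and $w$ is defined on $K\cap\Gamma$.

**Step 1: extension along two steps.** Choose $A,B\in D$ maximizing $|\det(A,B)|$, and use coordinates $(\xi,\eta)$ for $\xi A+\eta B$. By Cramer's rule, $D\subset[-1,1]^2$. Put $L_0=\langle A,B\rangle$ and let $K_0=K(A,B)$ be the core. Then
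$$\operatorname{conv}D\subset K\cap[-1,1]^2\subset K_0.\tag{9}$$

For $x\in\Gamma$, choose integers $k,l$ with $x-kA-lB\in K_0$, which is possible because $Q(A,B)\subset K_0$. Define
$$\tilde w(x)=\chi(A)^k\chi(B)^l\,w(x-kA-lB).$$
By Lemma 3.2(ii) and (6), the value does not depend on the choice of $k,l$. Thus $\tilde w=w$ on $K_0\cap\Gamma$, and
$$\tilde w(x+d)=\chi(d)\tilde w(x)\quad\text{for all }x\in\Gamma\tag{10}$$
holds for $d=\pm A,\pm B$.

**Step 2: moving the other steps into the core.** Let $d\in D\setminus\{\pm A,\pm B\}$, $P\in\Gamma$ and $P'=P+d$. Say that $q\in L_0$ is *near* $P$ if $P-q\in K_0$. We claim that some $q\in L_0$ is near both $P$ and $P'$.

Suppose not. We are free to translate by $L_0$, to exchange $A$ and $B$, to change their signs, and to exchange $P$ and $P'$ while replacing $d$ by $-d$.

Let $R$ be the closed, possibly degenerate, coordinate rectangle with diagonal $PP'$. Suppose $q\in L_0$ lies in $R$. Then $q-P$ and $P'-q$ lie in the coordinate rectangle with diagonal from $0$ to $d$. The four corners of that rectangle lie in $K\cap[-1,1]^2$, so $q$ is near both points. Hence $R$ contains no point of $L_0$, and one of its two projections contains no integer. We may therefore assume that the segment $PP'$ lies in the strip $0<\xi<1$.

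Say that a point *sees* an edge of the unit grid $L_0$ if both endpoints of the edge are near it. By Lemma 3.1, every point of a closed cell sees a side of that cell. By assumption, an edge seen by $P$ and an edge seen by $P'$ have no common endpoint.

*Case (i): the segment lies in one closed cell.* Then $P$ and $P'$ see opposite sides of the cell. Using the symmetries above, we arrange that the cell is $[0,1]^2$, that $P$ sees $[0,A]$, and that $P'$ sees $[B,A+B]$.

*Case (ii): the segment lies in no closed cell.* Then it crosses an edge parallel to $A$, which we take to be $[0,A]$. The parallelogram with vertices $P,\ P',\ P-A,\ P'-A$ has sides $A,d$ and contains $0$. Its vertices have $|\xi|<1$, so those in $K$ are in $K_0$.

By Lemma 3.1, both endpoints of one of its sides lie in $K$. These endpoints are neither $\{P,P'\}$ nor $\{P-A,P'-A\}$, since then $0$ or $A$ would be near both points. So one of the two points, say $P$, sees $[0,A]$.

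Change the sign of $B$ if necessary so that $P$ has $\eta<0$. Since $d\in[-1,1]^2$, the point $P'$ lies in the cell $[0,1]^2$. It sees a side of this cell, which must be $[B,A+B]$.

In both cases, writing $P=(\xi,\eta)$ and $P'=(\xi',\eta')$, we have
$$\xi,\xi',\eta'\in[0,1],\qquad\eta\le1,\qquad P\text{ sees }[0,A],\qquad P'\text{ sees }[B,A+B].$$
So $0$ and $A$ are not near $P'$, while $B$ and $A+B$ are not near $P$. The four corresponding differences have first coordinate in $[-1,1]$, so they lie outside $K$ itself. Since $P-B=P'-(B+d)$, we conclude that
$$0,\quad A,\quad B+d,\quad A+B+d\quad\text{all lie outside }P'+K.\tag{11}$$

In particular $\eta'>0$, since otherwise $P'\in[0,A]\subset K$. The second coordinate of $B+d$ is $h=1+\eta'-\eta\ge\eta'>0$. Thus $A$ and $B+d$ are linearly independent, and
$$P'=sA+t(B+d),\qquad t=\eta'/h\in(0,1],\qquad s=(1-t)\xi'+t\xi\in[0,1].$$
So $P'$ lies in the parallelogram with the vertices (11).

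Apply Lemma 3.3 with $a=A$ and $b=(B+d)/2\in K$, and use $K=-K$. It shows that $P'+\langle A,B+d\rangle$ is disjoint from $K$. Since $P'\in\Gamma$, this contradicts (7) for the triple $A,B,d$. The claim is proved.

**Step 3: affine drift.** With $q$ as in Step 2, both $P-q$ and $P'-q$ lie in $K_0\cap\Gamma$. Hence
$$\frac{\tilde w(P+d)}{\tilde w(P)}=\frac{w(P'-q)}{w(P-q)}=\chi(d).$$
So (10) holds for every $d\in D$. By Lemma 2.3, (3) holds and $\tilde w(x)e^{-ir\cdot x}$ is $\Lambda$-periodic. Together with Lemma 2.2, this proves (i).

**Step 4: the rim of the mask.** Let $a,b\in D$ be transverse and let $x\in K\cap\Gamma$. As long as both $(a,b)$-coordinates of $x$ exceed $1$ in absolute value, transversality gives a step within $K$ that reduces one of these absolute values by $1$. So $x$ is joined to the core $K(a,b)$. By Lemma 3.2(ii) and (9), it is then joined to
$$Q(a,b)\subset\operatorname{conv}D\subset K_0.$$
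The ratio $w/\tilde w$ is constant along this walk by (6) and (10), and it equals $1$ at the end. Hence $w=\tilde w$ on the whole mask.

Return to the original coordinates. Since $\mathcal T\subset\Lambda$, Lemma 2.1 gives (8). Conversely, every pair (8) solves (1).

If $\Lambda=\mathbb Z^2$, then $p$ is constant and (8) reduces to (2). If $\Lambda\ne\mathbb Z^2$, the mask still meets every coset of $\Lambda$, because $Q(A,B)\subset K$. Any $p$ of nonconstant modulus then gives a solution not of the form (2). This proves (ii). ∎

## Appendix B. An area inequality

The following is a weighted version of the bound $\sqrt2$ for the James constant [5]. The proof uses Nordlander's area argument [13]. We include it for completeness and claim no novelty for it.

**Lemma B.1.** *Every normed plane contains linearly independent unit vectors $x,y$ with $\|x+y/2\|\ge\sqrt5/2$ and $\|x-y/2\|\ge\sqrt5/2$.*

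*Proof.* Independence follows from the inequalities, since $y=\pm x$ would make one of the norms $1/2$. By approximation and compactness, we may assume that $\partial K$ is smooth with positive curvature. Put $\sigma=\sqrt5/2$.

For $u\ne0$, the line $\mathbb Ru$ cuts $\partial K$ into two open arcs. On each arc, the function $x\mapsto\|u-x\|$ has nonzero derivative. Indeed, at a critical point the tangents to $\partial K$ at $x$ and at $(u-x)/\|u-x\|$ would be parallel, which forces $u$ to be parallel to $x$. So the function is strictly monotone on each arc, with limiting values $\big|\|u\|-1\big|$ and $\|u\|+1$. Consequently:

$(\dagger)$ *A vector has at most one representation $x+y/2$ with $x,y\in\partial K$ and a prescribed nonzero sign of $\det(x,y)$.*

Let $u$ run once counterclockwise around $\sigma\,\partial K$. Since $\sigma-1<\frac12<\sigma+1$, we can write $u=x+y/2$ with unit vectors $x,y$ and $\det(x,y)>0$. By the implicit function theorem, $x$ and $y$ depend smoothly on $u$. Put $v=x-y/2$. By $(\dagger)$ applied to the pair $x,-y$, the vector $v$ determines $x$ and $y$, and hence $u$. So $v$ traces a simple closed $C^1$ curve.

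Let $S(\gamma)=\frac12\oint\det(\gamma,\gamma')$ denote signed area. Since $x$ and $y$ are always linearly independent, each of these loops is homotopic to $u$ in $\mathbb R^2\setminus\{0\}$. Each therefore winds once around $\partial K$, and $S(x)=S(y)=\operatorname{area}K$. As $S$ is a quadratic form,
$$S(u)+S(v)=2S(x)+\tfrac12S(y)=\tfrac52\operatorname{area}K.$$
Since $S(u)=\frac54\operatorname{area}K$, we obtain $S(v)=\operatorname{area}(\sigma K)$. A simple closed curve in the interior of $\sigma K$ encloses a smaller area. So $\|v\|\ge\sigma$ at some point of the curve, and $\|u\|=\sigma$ there. ∎

## References

[1] A. Amir and G. Benson, Two-dimensional periodicity in rectangular arrays, *SIAM J. Comput.* **27** (1998), 90–106.

[2] W. Banaszczyk, The Steinitz constant of the plane, *J. Reine Angew. Math.* **373** (1987), 218–220.

[3] T. Bendory, C.-Y. Cheng and D. Edidin, Near-optimal bounds for signal recovery from blind phaseless periodic short-time Fourier transform, arXiv:2112.02836.

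[4] T. Bendory, D. Edidin and Y. C. Eldar, Blind phaseless short-time Fourier transform recovery, *IEEE Trans. Inform. Theory* **66** (2020), 3232–3241.

[5] J. Gao and K.-S. Lau, On the geometry of spheres in normed linear spaces, *J. Austral. Math. Soc. Ser. A* **48** (1990), 101–112.

[6] O. Bunk, M. Dierolf, S. Kynde, I. Johnson, O. Marti and F. Pfeiffer, Influence of the overlap parameter on the convergence of the ptychographical iterative engine, *Ultramicroscopy* **108** (2008), 481–487.

[7] A. Fannjiang, Raster grid pathology and the cure, arXiv:1810.00852.

[8] A. Fannjiang and P. Chen, Blind ptychography: uniqueness and ambiguities, *Inverse Problems* **36** (2020), 045005; arXiv:1806.02674.

[9] A. Fannjiang and T. Strohmer, The numerics of phase retrieval, *Acta Numerica* **29** (2020), 125–228.

[10] N. J. Fine and H. S. Wilf, Uniqueness theorems for periodic functions, *Proc. Amer. Math. Soc.* **16** (1965), 109–114.

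[11] X. Huang, H. Yan, R. Harder, Y. Hwu, I. K. Robinson and Y. S. Chu, Optimization of overlap uniformness for ptychography, *Opt. Express* **22** (2014), 12634–12644.

[12] F. Mignosi, A. Restivo and P. V. Silva, On Fine and Wilf's theorem for bidimensional words, *Theoret. Comput. Sci.* **292** (2003), 245–262.

[13] G. Nordlander, The modulus of convexity in normed linear spaces, *Ark. Mat.* **4** (1960), 15–17.

[14] P. Thibault, M. Dierolf, O. Bunk, A. Menzel and F. Pfeiffer, Probe retrieval in ptychographic coherent diffractive imaging, *Ultramicroscopy* **109** (2009), 338–343.

[15] R. J. Simpson and R. Tijdeman, Multi-dimensional versions of a theorem of Fine and Wilf and a formula of Sylvester, *Proc. Amer. Math. Soc.* **131** (2003), 1661–1671.
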